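# How Many Missing Observations Is the Multilabel Naive Credal Classifier Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilabel naive credal classifier gives each of its $q$ labels a replica of the $m$ features. It is learned with an imprecise Dirichlet model, whose strength $s$ is read as a number of missing observations. Yet replicas can disagree in the prior, while in an observation they cannot. We determine how many genuine (possibly fractional) missing observations are needed to account for all the maximal sequences of labels. For $m\ge12$ and $s\le1$, the worst-case number is $s$ times a factor equal to $\min\{m,q/m\}$ up to an additive logarithmic term. This factor can reach about $\sqrt q$. Under the same assumptions, dropping all the constraints between the local priors costs at most a factor $3+6/m$ in $s$, and the constant three is asymptotically sharp. Finally, $8s$ observations suffice when the most balanced label is the root of the model.

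*Keywords:* Credal classification, imprecise Dirichlet model, multilabel classification, equivalent sample size, maximality.

## 1. Introduction

A *credal classifier* works with a set of distributions and returns every class that no other class beats under all of them. The set is commonly learned with the *imprecise Dirichlet model* (IDM), whose parameter $s$ can be read as a number of hidden observations [13]. This reading gives indecision a concrete meaning: $s$ further records could change the comparison between two classes. It is exact for Zaffalon's naive credal classifier [14], provided that records can have fractional weights.

Antonucci and Corani [1] extended that classifier to objects with several labels. In their *multilabel naive credal classifier* (MNCC) one label, the *superclass*, is the parent of the others. As in [2], each label has its own replica of the features. The authors attribute the imprecision of this model to $s$ missing observations as well, while noting that no node forces the replicas to agree. Some of the priors therefore describe records that cannot exist, and we ask how many *genuine* missing observations the MNCC is worth.

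Earlier comparisons between specifications of the IDM consist, to our knowledge, of inclusions and experiments. The *local* IDM treats each conditional distribution separately, and is known to be more imprecise than the *global* one used by the MNCC. Comparing the two is proposed as future work in [1]. An inner approximation of the global IDM was introduced in [4] and evaluated empirically in [6]. Robustness to perturbations of the parameters is studied in [7, 8], robustness of naive Bayes to missing cells in [3], and cautious multilabel inference for a given credal set in [5]. We know of no bound on the change in $s$ that compensates for a change of specification.

We call the necessary factor an *exchange rate*. For $q$ labels, $m\ge12$ features and $s\le1$ we prove three results.

- The rate from the MNCC to genuine observations is $\min\{m,q/m\}$, up to an additive logarithmic term.
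- The rate from the local IDM to the MNCC is at most $3+6/m$, and the constant three cannot be improved.
- The first rate is at most eight when the superclass is the most balanced label.

In the worst case, then, replication adds much more imprecision than separate specification does.

Section 2 recalls the model and Section 3 defines the three specifications. The theorems are stated in Section 4, and the example giving the lower bounds is in Section 5. Conclusions are drawn in Section 6. The proofs of the theorems are collected in the appendix.

## 2. Preliminaries

Let $C_1,\dots,C_q$, with $q\ge2$, be Boolean labels, $C_1$ being the superclass and the others the *subclasses*. Let $F_1,\dots,F_m$ be finite features, each with at least two values. A *genuine record* assigns a value to each label and each feature. A *replicated record* assigns a value to each label and each replica $F_k^j$, where $j=1,\dots,q$. Genuine records are identified with the replicated ones whose replicas agree.

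A data set consists of $N$ genuine records, with counting function $n(\cdot)$. We assume throughout that each label takes both values in the data. Given a test instance $\boldsymbol f$, the network of [1], quantified by relative frequencies, gives a sequence $\boldsymbol c\in\{0,1\}^q$ the score

$$P_n(\boldsymbol c)=\frac{n(c_1)}{N}\prod_{i=2}^q\frac{n(c_1,c_i)}{n(c_1)}\prod_{j=1}^q\prod_{k=1}^m\frac{n(c_j,f_k^j)}{n(c_j)},\tag{1}$$

where $f_k^j$ stands for $F_k^j=f_k$. The same formula applies to any weighted collection of replicated records.

Given a set of such networks, $\boldsymbol a$ *dominates* $\boldsymbol b$ if $\inf P(\boldsymbol a)/P(\boldsymbol b)>1$ over the set. Undominated sequences are *maximal*. We study the exact set of maximal sequences, which the algorithms of [1] are designed to approximate.

## 3. IDM-based Learning with Replicated Features

We consider three sets of networks.

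The *global* specification $\mathsf G(s)$ is that of the MNCC. It replaces each count $n(\cdot)$ in Eq. (1) by $n(\cdot)+st(\cdot)$, and $N$ by $N+s$. The parameters $t$ are positive and satisfy

$$\sum_{c_1}t(c_1)=1,\quad \sum_{c_i}t(c_1,c_i)=t(c_1),\quad \sum_{c_1}t(c_1,c_i)=t(c_i),\quad \sum_{f_k^j}t(c_j,f_k^j)=t(c_j).$$

Consistent marginals on a tree extend to a joint distribution [12]. Thus $\mathsf G(s)$ consists of the networks $P_{n+\omega}$, where $\omega$ spreads a total weight $s$ over the replicated records.

The *record* specification $\mathsf R(s)$ consists of the networks $P_{n+\omega}$, where $\omega$ spreads a total weight $s$ over the genuine records only. This is the model induced by $s$ missing observations.

The *local* specification $\mathsf L(s)$ adds pseudo-counts of total $s$ to each row of each conditional probability table, independently of the other rows.

All these weights are positive. By continuity, zero weights can also be used to bound $\inf P(\boldsymbol a)/P(\boldsymbol b)$ from above, as long as $P(\boldsymbol b)>0$.

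**Example 1.** *Let $q=2$ and let $F_1$ be Boolean. The global constraints allow almost all the weight to be put on $(C_1=1,F_1^1=0)$, and also on $(C_2=1,F_1^2=1)$. With genuine records, these two events are disjoint.*

Let $\mathcal M_{\mathsf S}(s)$ be the set of maximal sequences under the specification $\mathsf S(s)$. The following nesting is standard.

**Proposition 1.** *We have $\mathcal M_{\mathsf R}(s)\subseteq\mathcal M_{\mathsf G}(s)\subseteq\mathcal M_{\mathsf L}(s)$, and each of these sets grows with $s$.*

*Proof.* Suppose that $\omega$ has weight $s'\le s$, and let $\lambda:=(N+s)/(N+s')$. Then $\lambda\omega+(\lambda-1)n$ has weight $s$ and induces the same relative frequencies as $\omega$. This proves monotonicity for $\mathsf R$ and $\mathsf G$. Applied row by row, it proves monotonicity for $\mathsf L$ and the inclusion $\mathsf G(s)\subseteq\mathsf L(s)$. Finally, genuine weights satisfy the global constraints. □

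## 4. Exchange Rates for the MNCC

### 4.1. The Cost of Replication and of Separate Specification

We want to reverse the inclusions of Proposition 1. The *exchange rate* $\kappa_{\mathsf{SS'}}(q,m)$ is the infimum of the numbers $\kappa>0$ such that

$$\mathcal M_{\mathsf S}(s)\subseteq\mathcal M_{\mathsf S'}(\kappa s)$$

for every data set with $q$ labels and $m$ features, every test instance and every $s\in(0,1]$.

**Theorem 1.** *Let $m\ge12$, $q\ge4$ and $\mu:=\min\{m,q/m\}$. Then*

$$\mu-1\le\kappa_{\mathsf{GR}}(q,m)\le\kappa_{\mathsf{LR}}(q,m)\le\mu+O(\log(2+\mu)),$$

*with an absolute implied constant. If $q\ge m^2$, the upper bound can be replaced by $m+18$.*

*Moreover, for each $0<\kappa<\mu-1$ there are a data set and a test instance such that $\mathcal M_{\mathsf R}(\kappa)$ is a singleton, while $\mathcal M_{\mathsf G}(1)$ contains two sequences differing in $q-2$ labels.*

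The largest rate over $m\ge12$ is therefore $\sqrt q+O(\log q)$. The MNCC with $s=1$ can be undecided about almost every label, although no addition of slightly fewer than $\sqrt q$ genuine records changes the prediction.

The two terms of $\mu$ have a simple origin. A replicated record can exploit a rare state of the superclass through all its $m+q-1$ children at once. A genuine record that tries to do so has side effects on the features of the subclasses. One can either use the $m$ features of the superclass alone, about $q/m$ times, or repair the side effects with about $m$ further records.

Separate specification costs much less.

**Theorem 2.** *If $m\ge12$, then $\kappa_{\mathsf{LG}}(q,m)\le3+6/m$ for every $q\ge2$. Moreover, $\kappa_{\mathsf{LG}}(q,m)\to3$ when $m\to\infty$ and $q/m\to\infty$.*

### 4.2. Choosing the Superclass

Call $\min\{n(C_j=0),n(C_j=1)\}$ the *balance* of label $j$.

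**Theorem 3.** *Let $m\ge12$ and $s\le1$. Assume that either*

*(i) no label has a larger balance than the superclass, or*

*(ii) $q\le2(m-1)$ and the superclass has balance at least seven.*

*Then, for each $\boldsymbol b\in\mathcal M_{\mathsf L}(s)$ and each sequence $\boldsymbol a$, there are at most eight genuine records, repetitions included, whose addition with weight $s$ each gives $P(\boldsymbol a)/P(\boldsymbol b)\le1$. In particular, $\mathcal M_{\mathsf G}(s)\subseteq\mathcal M_{\mathsf L}(s)\subseteq\mathcal M_{\mathsf R}(8s)$.*

The proof lists these records, and for $s=1$ they are ordinary rows of a data set. The superclass in [1] is the most frequently relevant label. This choice satisfies (i) whenever that label is relevant in at most half of the records. Section 5 shows that otherwise it can lead to the worst case. After feature selection, all fifteen benchmarks of [1] have $m\ge12$ and $q\le2(m-1)$.

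The closed forms in [1, Theorem 1] optimise $t(c_i)$ independently of $t(c_1,c_i)$. This amounts to a specification lying between $\mathsf G$ and $\mathsf L$, so Theorems 1 and 3 cover it too.

## 5. A Demonstrative Example

We describe the data through a distribution $\pi$ over genuine records. The $d:=q-3$ labels $C_2,\dots,C_{q-2}$ are copies of a variable $Y$, and the last two labels are copies of a variable $H$. The features are copies of a Boolean variable $X$, and the test instance is $\boldsymbol f=(1,\dots,1)$. Given $\varepsilon,\delta\in(0,1)$, set

$$p:=\delta^{1/m},\qquad\theta:=\delta+(1-\delta)p,\qquad\beta:=1-\varepsilon,\qquad\eta:=\sqrt{\frac{\varepsilon\delta}{\beta\theta^m}}.$$

- With probability $\varepsilon$, we have $(C_1,Y,H)=(0,0,1)$. Then $X=1$ with probability $p$.
- With probability $\beta$, we have $C_1=1$. Then $Y=1$ with probability $\delta$. If $Y=1$ we set $X=1$, and otherwise $X=1$ with probability $p$. If $X=0$ we set $H=0$, and otherwise $H=1$ with probability $\eta/\theta$.

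We use two regimes:

- **(I)** $q$ and $m$ are fixed, $\varepsilon=\delta/m$ and $\delta\to0$;
- **(II)** $\varepsilon=\delta=1/m$ and $m\to\infty$, so that $1-p\le(\log m)/m$.

In both, $1\le(\theta/p)^m\le\exp(m\delta(1-p)/p)\to1$. Hence $\theta^m\sim\delta$ and $\eta\sim\sqrt\varepsilon$. Also, $h:=\pi(X=1|H=1)$ satisfies $h^m\ge1-m\varepsilon(1-p)/(\beta\eta)\to1$. Eventually, therefore,

$$\eta<\theta\qquad\text{and}\qquad\theta^m<\eta h^m,\tag{2}$$

and $C_1$ is the most frequently relevant label.

Let $\boldsymbol a:=(0,\dots,0,1,1)$ and $\boldsymbol b:=(1,\dots,1)$. By the choice of $\eta$,

$$P_\pi(\boldsymbol a)=\varepsilon\delta^{d+1}h^{2m}=\beta\theta^m\delta^d\eta^2h^{2m}=P_\pi(\boldsymbol b).$$

Every other sequence has a smaller score. Those with $c_1=0$ have score zero. When $c_1=1$, switching off a copy of $Y$ multiplies the score by $1-\delta$. Switching off a copy of $H$ multiplies it by at most $\theta^m/(\eta h^m)$, since $\pi(X=1|H=0)\le\theta$.

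We compare the specifications to first order, as is done with influence functions [9] and with expansions of the IDM [10]. For a replicated record $\xi$, let $\psi(\xi)$ be the derivative of $\log[P(\boldsymbol b)/P(\boldsymbol a)]$ at $\pi$ with respect to the weight of $\xi$. By Eq. (1), $\psi(\xi)$ is a sum with one term for each variable. Table 1 gives the terms of the superclass and its children.

| Variable | Term if $C_1=0$ in $\xi$ | Term if $C_1=1$ in $\xi$ |
|---|---|---|
| $C_1$ | $-1/\varepsilon$ | $1/\beta$ |
| $F_k^1$ with value $e$ | $(1-e/p)/\varepsilon$ | $(e/\theta-1)/\beta$ |
| copy of $Y$ with value $e$ | $e/\varepsilon$ | $(e/\delta-1)/\beta$ |
| copy of $H$ with value $e$ | $(1-e)/\varepsilon$ | $(e/\eta-1)/\beta$ |

Table 1: Contributions to $\psi(\xi)$

A replica with value $e$ attached to a copy of $Y$ contributes $(1-e/p)/(1-\beta\delta)$ if that label is $0$, and $(e-1)/(\beta\delta)$ if it is $1$. The replicas attached to the copies of $H$ contribute nothing.

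Let $\Gamma_{\mathsf R}$ and $\Gamma_{\mathsf G}$ be the maxima of $\psi$ over genuine and replicated records, respectively. Both are at least $\psi(\boldsymbol b,\boldsymbol f)>0$. Also let

$$\Gamma_{\mathsf L}:=\psi(\boldsymbol b,\boldsymbol f)+\frac{m+q-1}{\varepsilon}+\frac{md}{1-\beta\delta}.$$

**Proposition 2.** *Assume Eq. (2). Let $\mathsf S\in\{\mathsf G,\mathsf L\}$, $\mathsf S'\in\{\mathsf R,\mathsf G\}$ and $\kappa>0$ satisfy $\Gamma_{\mathsf S}-\kappa\Gamma_{\mathsf S'}>2/(\beta\eta)$. Then there are data sets, with frequencies arbitrarily close to $\pi$, such that $\mathcal M_{\mathsf S'}(\kappa)=\{\boldsymbol a\}$ and $\mathcal M_{\mathsf S}(1)=\{\boldsymbol a,\boldsymbol b\}$.*

The proof is in the appendix. It remains to estimate the three quantities.

*Regime (I).* Take the replicated record with $C_1$ and its replicas at $0$, the copies of $Y$ and their replicas at $1$, and the copies of $H$ at $0$. It has $\varepsilon\psi=m+q-2$. A genuine record falls in one of three cases.

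- If $C_1=1$, then $\varepsilon\psi\le d/m+o(1)$, because $\varepsilon/\theta$ and $\varepsilon/\eta$ vanish.
- If $C_1=0$ and some feature is $1$, then $\varepsilon\psi\to-\infty$, because $p\to0$.
- If $C_1=0$ and all the features are $0$, then $\varepsilon\psi\le m+1+o(1)$. Indeed, a copy of $Y$ and its replicas contribute $1-1/\beta<0$ to $\varepsilon\psi$ if the label is $1$, and $o(1)$ otherwise.

Thus

$$\varepsilon\Gamma_{\mathsf G}\ge m+q-2,\qquad\varepsilon\Gamma_{\mathsf R}\le\max\{m+1,d/m\}+o(1).\tag{3}$$

*Regime (II).* In any replicated record, a copy of $Y$ and its replicas contribute at most $1/(1-\beta\delta)$ to $\varepsilon\psi$. For large $m$, the other variables contribute at most $m+1$ in total. Each of the three terms of $\varepsilon\Gamma_{\mathsf L}$ is at least $d$. Thus

$$\varepsilon\Gamma_{\mathsf L}\ge3d,\qquad\varepsilon\Gamma_{\mathsf G}\le m+1+\frac{d}{1-\beta\delta}.\tag{4}$$

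## 6. Conclusions

For $m\ge12$ and $s\le1$, we have determined how far the MNCC can be from a model of $s$ missing observations. The gap is a factor of about $\min\{m,q/m\}$, and choosing the most balanced label as superclass bounds it by eight. The local IDM stays within a factor $3+6/m$ of the global one, however many labels there are.

These are worst-case results. The data sets behind Theorem 1 are very large and very unbalanced, and we have not tried to minimise their size or the constant eight. We do not know whether the logarithmic term is necessary. Deeper trees of labels and larger values of $s$ also remain to be studied.

## Appendix A. Proofs

**Proof of Proposition 2.** Keep $\pi$ fixed and let $N\to\infty$. Round the weights $N\pi$ to integers. The counts entering $P_n(\boldsymbol a)/P_n(\boldsymbol b)$ are all of order $N$, so

$$\Delta:=N\log[P_n(\boldsymbol a)/P_n(\boldsymbol b)]=O(1).$$

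Switching $H$ from $1$ to $0$ in a record with $C_1=X=1$ increases $\Delta$ by $2/(\beta\eta)+o(1)$. The opposite switch decreases it by the same amount. After $O(1)$ switches, $\Delta$ lies in a fixed compact subinterval of $(\kappa\Gamma_{\mathsf S'},\Gamma_{\mathsf S})$.

Uniformly over $\omega$ of bounded weight,

$$N\log\frac{P_{n+\omega}(\boldsymbol a)}{P_{n+\omega}(\boldsymbol b)}=\Delta-\sum_\xi\omega(\xi)\psi(\xi)+O(1/N).$$

Hence $\boldsymbol a$ dominates $\boldsymbol b$ under $\mathsf S'(\kappa)$. Under $\mathsf S(1)$, the infimum of $N\log[P(\boldsymbol a)/P(\boldsymbol b)]$ is $\Delta-\Gamma_{\mathsf S}+O(1/N)<0$; for $\mathsf S=\mathsf L$ this follows from Eq. (A.4) below. So $\boldsymbol a$ does not dominate $\boldsymbol b$ under $\mathsf S(1)$. Nor does $\boldsymbol b$ dominate $\boldsymbol a$, as we can take $\omega$ proportional to $n$ and $\Delta>0$.

Finally, all the parameters converge uniformly to those of $P_\pi$. Both $\boldsymbol a$ and $\boldsymbol b$ therefore dominate every other sequence for large $N$. □

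The upper bounds need some preparation. Let $\ell(t):=\log(1+t)$. For $t\ge0$ and $r\ge1$,

$$\frac t{1+t}\le\ell(t)\le t,\qquad\ell(rt)\le r\ell(t).\tag{A.1}$$

For $t\in[0,1]$ and $r\ge1$, the convexity of $(1+t)^r$ gives

$$r\ell(t)\le\ell((2^r-1)t).\tag{A.2}$$

In particular, for $t\in[0,1]$ and $m\ge12$,

$$\ell(2t)\ge\tfrac32\ell(t),\qquad(m-4)\ell(2t)\ge m\ell(t).\tag{A.3}$$

Divide all the counts by $s$. We can then assume that $s=1$ and that every nonzero count is at least one. Fix two distinct sequences $\boldsymbol a$ and $\boldsymbol b$. Write $u_j:=\neg b_j$, $D:=\{i\ge2:a_i=u_i\}$ and $K:=q-1-|D|$. Let $\bar{\boldsymbol f}$ differ from $\boldsymbol f$ in every feature.

All our constructions begin by adding the record $(\boldsymbol b,\boldsymbol f)$ with weight one, and total weights will include it. Let $n'$ be the resulting counts, $N'$ their total and $Q:=P_{n'}$, so that $Q(\boldsymbol b)>0$. Set

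$$A:=n'(u_1),\quad B:=n'(b_1),\quad U_i:=n'(u_i),\quad V_i:=n'(b_i),\quad W_i:=n'(b_1,b_i).$$

Under $\mathsf L(1)$ the ratio is minimised row by row, as in [11]. A row used by $\boldsymbol b$ receives its pseudo-count on the entry of $\boldsymbol b$, which is the effect of the added record. A row used only by $\boldsymbol a$ receives it away from the entry of $\boldsymbol a$. Therefore

$$\inf_{\mathsf L(1)}\frac{P(\boldsymbol a)}{P(\boldsymbol b)}=e^{-T}\frac{Q(\boldsymbol a)}{Q(\boldsymbol b)},\qquad T:=\mathbb 1_{a_1=u_1}(m+q-1)\ell(1/A)+m\sum_{i\in D}\ell(1/U_i).\tag{A.4}$$

From now on $\boldsymbol b\in\mathcal M_{\mathsf L}(1)$. By Proposition 1, it is enough to find records of small total weight that give $P(\boldsymbol a)\le P(\boldsymbol b)$.

If $Q(\boldsymbol a)=0$, the first record suffices. If $a_1=b_1$, adding also $(\boldsymbol u,\bar{\boldsymbol f})$ with weight one attains the infimum in Eq. (A.4), so two records suffice. We thus assume $Q(\boldsymbol a)>0$ and $a_1=u_1$.

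A very small count $n'(u_1,u_i)$ is an obstacle, because an added record could multiply $P(\boldsymbol a)$ by a large factor. We remove it by using the fact that $\boldsymbol b$ is also undominated by sequences other than $\boldsymbol a$.

**Proposition 3.** *There are numbers $\nu_i\ge\max\{n'(u_1,u_i),AU_i/N'\}$, for $i\in D$, such that*

$$\rho:=\frac{Q(\boldsymbol a)}{Q(\boldsymbol b)}\prod_{i\in D}\frac{\nu_i}{n'(u_1,u_i)}\le e^T.$$

*Proof.* For $i\in D$ define

$$g_i:=(1+1/U_i)^{-m}\prod_k\frac{Q(f_k^i|u_i)}{Q(f_k^i|b_i)}>0,\qquad\nu_i:=\max\left\{n'(u_1,u_i),\frac{n'(u_1,b_i)}{g_i}\right\}.$$

Obtain $\boldsymbol a^*$ from $\boldsymbol a$ by resetting label $i$ to $b_i$ whenever the second term is the larger one. The infimum in Eq. (A.4) for $\boldsymbol a^*$ equals $e^{-T}\rho$, with $T$ still referring to $\boldsymbol a$. It is at most one because $\boldsymbol b$ is maximal.

Next, $\boldsymbol b$ is not dominated by the sequence that differs from it only in label $i$. This gives $n'(b_1,u_i)g_i\le W_i$. Suppose that $n'(u_1,u_i)<AU_i/N'$. The margins of the $2\times2$ table of $(C_1,C_i)$ then force

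$$n'(u_1,b_i)>\frac{AV_i}{N'},\qquad n'(b_1,u_i)>\frac{BU_i}{N'},\qquad W_i<\frac{BV_i}{N'}.$$

Hence $\nu_i\ge n'(u_1,b_i)\,n'(b_1,u_i)/W_i>AU_i/N'$. □

Let $P$ be the network obtained by adding further records, and call $\Lambda:=\log\rho-\log[P(\boldsymbol a)/P(\boldsymbol b)]$ their *gain*. It suffices to achieve $\Lambda\ge T$. We use the genuine records of Table A.1, where $E\subseteq D$. Let $z_i:=v$ for $i\in E$, and $z_i:=0$ otherwise.

| Weight | $C_1$ | Subclass $i\in D$ | Subclass $i\notin D$ | Features |
|---|---|---|---|---|
| $y$ | $b_1$ | $b_i$ | $b_i$ | $\boldsymbol f$ |
| $w$ | $b_1$ | $u_i$ | $b_i$ | $\bar{\boldsymbol f}$ |
| $v$ | $u_1$ | $u_i$ if $i\in E$, else $b_i$ | $u_i$ | $\bar{\boldsymbol f}$ |
| $x$ | $u_1$ | $b_i$ | $u_i$ | $\boldsymbol f$ |

Table A.1: The added records

**Proposition 4.** *These records have gain*

$$\begin{aligned}\Lambda\ge{}&(m+q-2)\,\ell\!\left(\tfrac{v+x}A\right)-m\ell(x)-(m-1)\,\ell\!\left(\tfrac wB\right)\\&+\sum_{i\in D}\left[m\ell\!\left(\tfrac{w+z_i}{U_i}\right)-\ell\!\left(\tfrac{z_i}{\nu_i}\right)-m\ell\!\left(\tfrac{v-z_i}{V_i+y}\right)+\ell\!\left(\tfrac y{W_i}\right)-\ell\!\left(\tfrac{y+w}B\right)\right].\end{aligned}\tag{A.5}$$

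*Proof.* Put $\alpha:=\ell((v+x)/A)$. Adding the same weight to the numerator and the denominator of a relative frequency cannot decrease it. The factors of Eq. (1) thus contribute at least the following amounts.

- The superclass gives $\ell(w/B)-\alpha$.
- Each of its features gives $\alpha-\ell(x)-\ell(w/B)$. Here we use $n'(u_1,f_k^1)\ge1$.
- Each subclass outside $D$ gives $\alpha$, and its features cancel in the ratio.
- Each subclass in $D$ gives $\alpha-\ell(z_i/\nu_i)+\ell(y/W_i)-\ell((y+w)/B)$. Here we use $n'(u_1,u_i)\le\nu_i$.
- Each feature of such a subclass gives $\ell((w+z_i)/U_i)-\ell((v-z_i)/(V_i+y))$.

The sum is Eq. (A.5). □

**Proposition 5.** *If $x=0$, $w=2$ and $E=\{i\in D:V_i\le m(A+v)\}$, then*

$$\Lambda\ge(m-1+K)\ell(v/A)-(m-1)\ell(2/B)+\sum_{i\in D}J_i,\tag{A.6}$$

*where $J_i:=(m-1)\ell(2/U_i)+\ell(y/W_i)-\ell((y+2)/B)$.*

*Proof.* Since $m+q-2=(m-1+K)+|D|$, it suffices to show that, for $i\in D$,

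$$\ell(v/A)+m\ell\!\left(\tfrac{2+z_i}{U_i}\right)-\ell\!\left(\tfrac{z_i}{\nu_i}\right)-m\ell\!\left(\tfrac{v-z_i}{V_i}\right)\ge(m-1)\ell(2/U_i).$$

If $i\notin E$, this follows from $m\ell(v/V_i)\le v/(A+v)\le\ell(v/A)$. If $i\in E$, Proposition 3 and $N'=U_i+V_i$ give

$$\frac{1+v/\nu_i}{1+v/A}\le1+\frac{vV_i}{U_i(A+v)}\le1+\frac{mv}{U_i}.$$

The claim then follows from Bernoulli's inequality:

$$\left(1+\frac{2+v}{U_i}\right)^m\ge\left(1+\frac2{U_i}\right)^m\left(1+\frac{mv}{U_i+2}\right)\ge\left(1+\frac2{U_i}\right)^{m-1}\left(1+\frac{mv}{U_i}\right).\qquad\square$$

One further case is common to the three theorems. If $N'\le4A$, then $\nu_i\ge U_i/4$. Take $v=2$, $E=D$ and $w=x=y=0$. Eqs. (A.5), (A.1) and (A.3) give

$$\Lambda\ge(m+q-2)\ell(2/A)+(m-4)\sum_{i\in D}\ell(2/U_i)\ge T,$$

so three records suffice. In the upper bounds below we can therefore assume $N'>4A$, which implies

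$$B\ge3A,\qquad B\ge\tfrac34U_i.\tag{A.7}$$

In particular, $\ell(2/B)\le\ell(1/A)$ and $\ell(2/B)\le\frac43\ell(2/U_i)$.

**Proof of Theorem 1.** *Upper bound for $q<m^2$.* Here $\mu=q/m$, and $r:=2+q/(m-1)\le\mu+4$. Apply Proposition 5 with $y=0$. By Eqs. (A.7) and (A.3), $J_i\ge m\ell(1/U_i)$. As $(m-1)(r-1)=m+q-1$, we have $\Lambda\ge T$ as soon as

$$\ell(v/A)\ge r\,\ell(1/A).\tag{A.8}$$

Take $v:=A((1+1/A)^r-1)$. The total weight is $v+3$, and $v\le2^r-1$ by Eq. (A.2). This settles the case where $\mu$ is below any absolute constant, so let $\mu$ be large.

If $A\ge\mu^2/(2\log\mu)$, then $r/A\le1$ and

$$v\le A(e^{r/A}-1)\le r+r^2/A=\mu+O(\log\mu).$$

If $A<\mu^2/(2\log\mu)$, use instead Eq. (A.5) with $x=\mu$, $w=2$ and $v=y=0$. The total weight is $\mu+3$. Each summand is at least $(m-\frac43)\ell(2/U_i)\ge m\ell(1/U_i)$. So it suffices that

$$(m+q-2)\left[\ell(\mu/A)-\ell(1/A)\right]\ge m\ell(\mu)+m\ell(1/A).$$

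This is implied by $\mu\,\ell\big(\frac{\mu-1}{A+1}\big)\ge\log(2+2\mu)$. The latter holds for large $\mu$, as its left-hand side is at least $(2+o(1))\log\mu$.

*Upper bound for $q\ge m^2$.* Use Eq. (A.5) with $v=1+6/m$, $y=mv$, $w=9$, $x=0$ and $E=\emptyset$. The total weight is less than $m+18$. As $W_i\le V_i$,

$$\ell\!\left(\frac y{W_i}\right)\ge\frac{mv}{V_i+y}\ge m\ell\!\left(\frac v{V_i+y}\right).$$

Moreover $y+w\le3m$, so $\ell((y+w)/B)\le\ell(4m/U_i)\le m\ell(4/U_i)$. Since $(1+t)(1+4t)\le1+9t$ on $[0,1]$, each summand is at least

$$m\ell(9/U_i)-m\ell(4/U_i)\ge m\ell(1/U_i).$$

We also have $\ell(9/B)\le3\ell(1/A)$. Eq. (A.2) gives $\ell(v/A)\ge(1+3/m)\ell(1/A)$, because $2^{1+3/m}-1\le v$. The terms outside the sum are therefore at least

$$\left[(m+q-2)(1+3/m)-3(m-1)\right]\ell(1/A)\ge(m+q-1)\ell(1/A),$$

and $\Lambda\ge T$.

*Lower bound.* We have

$$\frac{m+q-2}{\max\{m+1,d/m\}}\ge\min\left\{\frac q{m+1},m\right\}\ge\mu-1.$$

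Let $0<\kappa<\mu-1$. In regime (I), Eq. (3) keeps $\varepsilon(\Gamma_{\mathsf G}-\kappa\Gamma_{\mathsf R})$ above a positive constant for small $\delta$, while $2\varepsilon/(\beta\eta)\to0$. Proposition 2 then provides the data set. The remaining inequality, $\kappa_{\mathsf{GR}}\le\kappa_{\mathsf{LR}}$, follows from Proposition 1. □

**Proof of Theorem 2.** Replicas may now disagree. Take the labels of the second and of the fourth record in Table A.1. In both records, give the values $\boldsymbol f$ to the replicas of the labels in state $b_j$, and $\bar{\boldsymbol f}$ to those of the labels in state $u_j$. Add each record with weight $v:=1+3/m$, for a total weight of $3+6/m$.

As in Proposition 4, the superclass contributes at least $-\ell(v/A)$ to the gain. Each of its children contributes at least $\ell(v/A)$, less $\ell(v/B)$ if the child is a subclass in $D$. Each feature of a subclass in $D$ contributes at least $\ell(v/U_i)$. By Eq. (A.7),

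$$\Lambda\ge(m+q-2)\ell(v/A)+\left(m-\tfrac43\right)\sum_{i\in D}\ell(v/U_i).$$

Eq. (A.2) gives $\ell(vt)\ge(1+\frac3{2m})\ell(t)$ on $[0,1]$. For $m\ge12$ we have $(m-\frac43)(1+\frac3{2m})\ge m$ and $(m+q-2)(1+\frac3{2m})\ge m+q-1$. Hence $\Lambda\ge T$.

Conversely, fix $0<\kappa<3$. In regime (II) with $q/m\to\infty$, Eq. (4) gives $\varepsilon(\Gamma_{\mathsf L}-\kappa\Gamma_{\mathsf G})\to\infty$, while $2\varepsilon/(\beta\eta)\to0$. By Proposition 2, eventually $\kappa_{\mathsf{LG}}\ge\kappa$. □

**Proof of Theorem 3.** Under (ii), apply Proposition 5 with $y=0$ and $v=5$, which uses $1+2+5=8$ records. We have $r=2+q/(m-1)\le4$ and $A\ge7$. As $(1+t)^4\le1+5t$ for $0\le t\le1/7$, Eq. (A.8) holds and $\Lambda\ge T$.

Under (i), apply Proposition 5 with $y=2$ and $v=3$, which uses $1+2+2+3=8$ records. The assumption gives $\min\{U_i,V_i-1\}\le A$. So each $i\in D$ has $W_i\le2A$ or $U_i\le A$.

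If $W_i\le2A$, then $\ell(2/W_i)\ge\ell(1/A)$. Also $\ell(4/B)\le3\ell(2/U_i)$, so

$$J_i\ge\ell(1/A)+(m-4)\ell(2/U_i).$$

If $U_i\le A$, then $\ell(4/B)\le\ell(2/U_i)$, so

$$J_i\ge(m-2)\ell(2/U_i)\ge(m+1)\ell(1/U_i).$$

In both cases $J_i\ge\ell(1/A)+m\ell(1/U_i)$.

Finally, Eq. (A.2) with $r=2$ and $r=5/4$ gives $\ell(3/A)\ge2\ell(1/A)$ and $\ell(2/B)\le\ell(\frac2{3A})\le\frac45\ell(1/A)$. The first two terms of Eq. (A.6) thus add up to at least

$$\left[\tfrac65(m-1)+K\right]\ell(1/A)\ge(m+K)\ell(1/A).$$

Since $m+K+|D|=m+q-1$, we conclude that $\Lambda\ge T$. □
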